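# Division-free Projective Equivariant Layers via Six Fundamental Differential Covariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective equivariant networks are built from quotients of relative differential invariants. The known fundamental invariants are complete only when division is allowed, and they lose information where the denominators vanish. In this work, we determine all second-order projective equivariant operators that are smooth on every input, for any number of channels and any tensor-valued output. They are generated by exactly six operators. One channel carries two of them, and each of the second, third, fourth and fifth channels adds one more, of degree 2, 9, 7 and 5 respectively. The proof constructs a finite subalgebra basis of determinants. For RGB images, we deduce that the polynomial scalar relative invariants have exactly 38 minimal generators.

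## 1 Introduction

A differential invariant turns an image into a feature map that follows the deformations of the image. For projective deformations, Olver [2023] computed the invariants of grayscale images by moving frames. Li et al. [2025] showed that with several channels, second derivatives already suffice. Their network, PDINet, uses the Jacobians $\mathcal J_{ij}$ of pairs of channels together with polarizations of
$$\mathcal T=u_{xx}u_y^2-2u_{xy}u_xu_y+u_{yy}u_x^2. \tag{1}$$

These quantities express every second-order invariant, but the expressions divide by Jacobians. Jacobians vanish at ordinary image features such as critical points. PDINet adds a positive constant to its denominators, which gives up exact equivariance. This leads us to ask: **which second-order projective equivariant operators can be computed without any division?**

Moving frames do not answer this question, because they describe only an open set of jets. Hilbert's finiteness theorem does not apply either. The stabilizer of a point has the two-dimensional additive group as its unipotent radical, and linear actions of that group can have infinitely generated invariants [arXiv:2612.09366].

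We answer the question by writing the derivatives as an $n\times5$ matrix and finding exactly which monomials can lead an invariant. Our contributions are the following.

- We prove a first fundamental theorem. For every number of channels, six explicit operators generate all smooth second-order equivariant operators, and none is redundant (Theorem 3 and Corollary 4). Tensor-valued outputs, which Li et al. [2025] do not treat, are included.
- We describe all leading monomials, which reduces the dimension of each space of operators to a lattice point count (Theorem 5).
- We give a finite list of generators for the scalar relative invariants, with degrees bounded independently of $n$ (Corollary 7). For RGB images we find a minimal list of 38, of which twelve appear in [Li et al., 2025] (Theorem 8).

## 2 Method

### 2.1 Basic concepts and notations

An image is a smooth map $\mathbf u=(u^{[1]},\dots,u^{[n]})$ from a plane domain to $\mathbb R^n$. Let $\mathcal P_k$ be the space of binary forms of degree $k$ in a tangent vector $v=(\xi,\eta)$. At a given point, the linear and quadratic Taylor terms of channel $i$ are
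$$\ell_i=u^{[i]}_x\xi+u^{[i]}_y\eta,\qquad q_i=\tfrac12u^{[i]}_{xx}\xi^2+u^{[i]}_{xy}\xi\eta+\tfrac12u^{[i]}_{yy}\eta^2 .$$

**Definition 1.** *A **covariant** of rank $k\ge0$ and weight $w\in\mathbb Z$ is an everywhere smooth function $F$ of $(\mathbf x,\mathbf u,\ell,q)$, with values in $\mathcal P_k$, such that*
$$F[\mathbf u\circ g](\mathbf x;v)=\big(\det Dg(\mathbf x)\big)^w\,F[\mathbf u]\big(g(\mathbf x);Dg(\mathbf x)v\big) \tag{2}$$
*for every projective transformation $g$ defined at $\mathbf x$.*

Every type of tensor field on the plane is a direct sum of these types. Covariants of rank zero are the smooth relative invariants of Li et al. [2025], who denote this weight by $W^w$.

The group $\mathrm{GL}_n$ acts on covariants by mixing channels. A nonzero polynomial is a *highest weight vector of shape* $\lambda$ if it has degree $\lambda_i$ in channel $i$ and is unchanged when a multiple of a channel is added to a later channel. Its $\mathrm{GL}_n$-translates span an irreducible module $S_\lambda$, whose elements we call its *polarizations*. The dimension of $S_\lambda$ is the number of semistandard tableaux of shape $\lambda$ with entries at most $n$.

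### 2.2 Reduction to a polynomial algebra

For a linear form $\alpha$, the projective map $\mathbf x\mapsto\mathbf x/(1-\alpha(\mathbf x))$ acts on jets at the origin by
$$\ell_i\mapsto\ell_i,\qquad q_i\mapsto q_i+\alpha\ell_i\qquad(1\le i\le n). \tag{3}$$
Let $\mathcal A$ be the algebra of polynomials in the coefficients of $\ell,q$ that are invariant under all substitutions (3). Write $\mathcal A_{a,b}$ for its part of degree $a$ in $\ell$ and degree $b$ in $q$. The algebra is the direct sum of these parts, and $\mathrm{SL}_2\times\mathrm{GL}_n$ acts on each.

**Proposition 2.** *The covariants of rank $k$ and weight $w$ are exactly the finite sums $\sum_s\varphi_s(\mathbf u)F_s$. Here $\varphi_s$ is smooth, and $F_s$ is an $\mathrm{SL}_2$-equivariant form of degree $k$ with coefficients in some $\mathcal A_{a,b}$ with $a+2b=2w+k$.*

In particular, a smooth layer with $k=w=0$ cannot use derivatives at all. A layer without singularities has to output densities or tensors, and classifying such layers means finding generators of $\mathcal A$.

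### 2.3 Six fundamental covariants

The first three covariants are the differential $\ell_1$, the quantity $\mathcal T=\mathcal T[u^{[1]}]$ of (1), and the cubic form $\mathcal C_{12}$, where
$$\mathcal C_{ij}=\ell_iq_j-\ell_jq_i .$$

For the other three, consider the linear maps
$$\Phi_{r,s}:(\mathcal P_s)^r\to\mathcal P_{s+1}\oplus\mathcal P_{s+2},\qquad h\mapsto\Big(\sum_{i\le r}h_i\ell_i,\ \sum_{i\le r}h_iq_i\Big). \tag{4}$$
The source has dimension $r(s+1)$ and the target has dimension $2s+5$. In monomial bases, define
$$\mathcal R=\det\Phi_{3,2},\qquad \mathcal L(v)=\det\big(h\mapsto(\Phi_{4,1}h,\ h_4(v))\big),\qquad \mathcal W=\det\Phi_{5,0}. \tag{5}$$
These determinants have sizes 9, 8 and 5.

The substitution (3) composes $\Phi_{r,s}$ with $(f,f')\mapsto(f,f'+\alpha f)$, which has determinant one. Hence **every minor of size $2s+5$ of $\Phi_{r,s}$ lies in $\mathcal A$**. Since $\mathrm{SL}_2$ acts on each $\mathcal P_s$ with determinant one, the expressions (5) are covariants.

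Adding a multiple of channel $i$ to channel $j>i$ amounts to a substitution $h_i\mapsto h_i+ch_j$. This has determinant one and fixes $h_r$, so the expressions (5) are highest weight vectors. Appendix B.2 shows that they are nonzero.

Table 1: The fundamental covariants.

| Covariant | Channels needed | Bidegree $(a,b)$ | Rank | Weight | Shape |
|---|---|---|---|---|---|
| $\ell_1$ | 1 | (1,0) | 1 | 0 | (1) |
| $\mathcal T$ | 1 | (2,1) | 0 | 2 | (3) |
| $\mathcal C_{12}$ | 2 | (1,1) | 3 | 0 | (1,1) |
| $\mathcal R$ | 3 | (4,5) | 0 | 7 | (3,3,3) |
| $\mathcal L$ | 4 | (3,4) | 1 | 5 | (2,2,2,1) |
| $\mathcal W$ | 5 | (2,3) | 0 | 4 | (1,1,1,1,1) |

For each row that needs at most $n$ channels, take the polarizations of the coefficients. Let $\mathcal V\subset\mathcal A$ be their span.

**Theorem 3.** *For every $n\ge1$, a basis of $\mathcal V$ is a minimal generating set of $\mathcal A$.*

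**Corollary 4.** *Every covariant is a finite sum of terms obtained as follows. Apply covariants from Table 1 to constant linear combinations of the channels. Form their tensor product, contract some pairs of indices with the area form, and insert $v$ in the remaining ones. Then multiply by a smooth function of $\mathbf u$.*

### 2.4 Leading monomials of the invariants

Arrange the derivatives in an $n\times5$ matrix with columns numbered from 0 to 4:
$$(X_{i0},X_{i1},X_{i2},X_{i3},X_{i4})=\big(\tfrac12u^{[i]}_{xx},\ u^{[i]}_x,\ u^{[i]}_{xy},\ u^{[i]}_y,\ \tfrac12u^{[i]}_{yy}\big).$$
Put $E_{kl}=\sum_iX_{il}\,\partial/\partial X_{ik}$. Differentiating (3) gives
$$\mathcal A=\ker(E_{01}+E_{23})\cap\ker(E_{43}+E_{21}). \tag{6}$$
With this arrangement, only adjacent columns interact.

Give $X_{ik}$ the *height* $(k-2)^2$, and let heights add under multiplication. Order monomials first by degree. In equal degree, the monomial of smaller height is the larger one. Break the remaining ties lexicographically, with $X_{10}>X_{11}>\dots>X_{14}>X_{20}>\cdots$. The leading monomial of any minor of $X$ is then its diagonal.

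A *chain* is the diagonal of a minor on consecutive columns, that is, a monomial
$$X_{i_k,k}X_{i_{k+1},k+1}\cdots X_{i_l,l}\qquad\text{with } i_k<\dots<i_l .$$
It *starts* at $k$ and *ends* at $l$. A symbol such as $[012]$ denotes an arbitrary chain on the indicated columns.

A monomial is *admissible* if it has a factorization into chains with these three properties:

1. No chain is of type $[0]$ or $[4]$.
2. At least as many chains start at 1 as end at 2.
3. At least as many chains end at 3 as start at 2.

A monomial is *basic* if it has one of the forms
$$[1],\ [3],\quad [01],\ [12],\ [23],\ [34],\quad [1][2][3],$$
$$[012][123][234],\quad [012][1234],\ [0123][234],\quad [01234].$$

**Theorem 5.** *For a monomial $m$, the following are equivalent: (i) $m$ is the leading monomial of an element of $\mathcal A$; (ii) $m$ is admissible; (iii) $m$ is a product of basic monomials.*

Theorem 3 follows by counting the basic monomials that do not factor further.

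Admissibility can also be read from the exponents $m_{ik}$ and their column sums $\mu_k$. A factorization into chains is a choice of a matching between each two adjacent columns. By König's theorem, the largest matching between columns $k$ and $k+1$ has size
$$\nu_k=\min_{1\le t\le n}\Big(\sum_{i<t}m_{ik}+\sum_{i>t}m_{i,k+1}\Big).$$
Hence $\dim\mathcal A_{a,b}$ is the number of nonnegative integer matrices of bidegree $(a,b)$ with
$$\nu_0\ge\mu_0,\qquad \nu_1\ge\mu_2-\mu_3+\mu_4,\qquad \nu_2\ge\mu_0-\mu_1+\mu_2,\qquad \nu_3\ge\mu_4 .$$

### 2.5 Scalar relative invariants

Let $\mathcal S=\mathcal A^{\mathrm{SL}_2}$ be the algebra of scalar relative invariants that are polynomial in the derivatives. By Corollary 4, it is generated by the polarizations of $\mathcal T,\mathcal R,\mathcal W$ and the joint invariants of certain binary cubics and linear forms. These joint invariants are classical.

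**Theorem 6** [Peano, 1882; Grace and Young, 1903]. *The joint $\mathrm{SL}_2$-covariants of $N$ binary cubics are generated by the polarizations of the 26 basic covariants of two cubics. These form ten irreducible $\mathrm{GL}_N$-modules, whose shapes $\pi$ and ranks $k$ are*
$$(\pi;k)=(1;3),\ (11;4),\ (2;2),\ (11;0),\ (3;3),\ (21;1),\ (4;0),\ (31;2),\ (41;1),\ (33;0).$$
*If linear forms are adjoined, the joint invariants are generated by the determinants of pairs of linear forms and by the complete contractions of these covariants with $k$ of the linear forms.*

Here, and in Appendix B.4, we write shapes without commas.

**Corollary 7.** *For every $n$, the algebra $\mathcal S$ is generated by the polarizations of $\mathcal T,\mathcal R,\mathcal W$ and the invariants of Theorem 6, formed from the cubics $\mathcal C_{ij}$ and the polarizations of $\ell_1$ and $\mathcal L$. These generators have degree at most 32.*

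The bound is the largest value of $2|\pi|+7k$ in the list.

For three channels we can remove all redundancy. Denote the transvectants of binary forms by
$$(f,g)_r=\sum_{s=0}^r(-1)^s\binom rs\,\partial_\xi^{r-s}\partial_\eta^sf\cdot\partial_\xi^s\partial_\eta^{r-s}g .$$
Regard $\ell$ and $q$ as vectors with three entries. For $\mathbf z\in\mathbb R^3$, put $\mathcal C_{\mathbf z}=\det(\ell,q,\mathbf z)$ and $Q=\det(\mathbf u_x,\mathbf u_y,q)$. Both forms are unchanged by (3).

**Theorem 8.** *For $n=3$, the 38 coefficients of the polynomials in Table 2 form a minimal generating set of $\mathcal S$.*

Table 2: Generators for RGB images, as polynomials in an auxiliary vector.

| Polynomial | Coefficients | Bidegree | Weight | Shape |
|---|---|---|---|---|
| $\mathcal J(\mathbf z)=\det(\mathbf u_x,\mathbf u_y,\mathbf z)$ | 3 | (2,0) | 1 | (1,1,0) |
| $\mathcal T(\mathbf c)=\mathcal T[\mathbf c\cdot\mathbf u]$ | 10 | (2,1) | 2 | (3,0,0) |
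| $\mathcal K(\mathbf z\times\mathbf z')=(\mathcal C_{\mathbf z},\mathcal C_{\mathbf z'})_3$ | 3 | (2,2) | 3 | (2,1,1) |
| $\mathcal G(\mathbf z)=((\mathcal C_{\mathbf z},\mathcal C_{\mathbf z})_2,Q)_2$ | 6 | (4,3) | 5 | (3,3,1) |
| $\mathcal D(\mathbf z)=\operatorname{disc}\mathcal C_{\mathbf z}$ | 15 | (4,4) | 6 | (4,4,0) |
| $\mathcal R$ | 1 | (4,5) | 7 | (3,3,3) |

## 3 Examples

### 3.1 Minima and saddles

Consider $\mathbf u=(x,\ y^2+tx^2)$ at the origin. For every $t$,
$$\mathbf u=0,\qquad \mathcal J_{12}=0,\qquad \mathcal T[\mathbf c\cdot\mathbf u]=2c_1^2c_2 .$$
So no function of these values can tell whether the second channel has a minimum or a saddle. In contrast, $\mathcal C_{12}=\xi(\eta^2+t\xi^2)$ has discriminant $-4t$. This relative invariant has weight 6, so its sign is a projective invariant that separates the two cases.

### 3.2 The three determinants

Take a jet at which $\mathcal R$, $\mathcal L$ or $\mathcal W$ is nonzero, and replace $(\ell,q)$ by $(\epsilon\ell,q/\epsilon)$. As $\epsilon\to0$, all polarizations of $\ell_1$, $\mathcal T$ and $\mathcal C_{12}$ converge, while the chosen determinant grows like $1/\epsilon$. Thus none of the last three covariants is even a continuous function of the first three. In particular, no multi-layer perceptron applied to the first three computes them on all inputs.

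## 4 Conclusion

We have classified the smooth second-order projective equivariant operators on multi-channel plane images. Six covariants generate them for every number of channels. For RGB images, 38 polynomials minimally generate the scalar ones.

The results are limited to scalar input channels and derivatives of order at most two. For $n\ge4$, the generating set of Theorem 3 is minimal, but we do not claim this for the scalar list of Corollary 7. We have not tested the new operators in trained networks.

## A Related work

### A.1 Differential invariants

The closest result is that of Li et al. [2025], whose relative invariants generate the scalar ones when division is allowed. The quantity $\mathcal T$ was used for grayscale images by Li et al. [2018]. The form $\mathcal C_{12}$ is essentially the numerator of the projective Schwarzian derivative [Ovsienko and Tabachnikov, 2005], and $\mathcal W$ is a Wronskian.

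Polynomial projective invariants were studied by Gover [1994] for a single density, and by Bedratyuk [2026] for first derivatives at several points. Kruglikov and Schneider [2026] prove both finite generation and non-generation results for relative differential invariants of general actions. To our knowledge, the generators in Theorems 3 and 8 have not been determined before. The scaling argument in Proposition 2 is the homogeneous function theorem of [Kolář et al., 1993].

### A.2 Invariant theory

A general pair $(\ell,q)$ parametrizes a rational cubic scroll, and the maps (4) are Sylvester matrices of the kind used for moving lines [Cox et al., 1998]. The space of such scrolls was studied by Strømme [1987], and its compactification is a Mori dream space [Ito, 2017]. This offers another route to the finite generation of $\mathcal A$, which we do not use. Our contribution is the explicit minimal generators.

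Our proof uses subalgebra bases [Robbiano and Sweedler, 1990]. Sottile and Sturmfels [2001] found such a basis for quantum Grassmannians. In our setting this covers the subalgebra generated by the coefficients of the $\mathcal C_{ij}$, and we borrow their idea of quadratic heights. The bracket matching in Lemma 9 is the usual crystal rule on matrices [van Leeuwen, 2006]. Bases adapted to kernels of powers of root operators go back to Gelfand and Zelevinsky [1986].

## B Detailed proofs

### B.1 Proof of Proposition 2

Translations show that $F$ does not depend on $\mathbf x$. Dilations give
$$F(\mathbf u,t\ell,t^2q)=t^NF(\mathbf u,\ell,q)\qquad(t>0),$$
where $N=2w+k$. If $N<0$, letting $t\to0$ gives $F=0$. Otherwise, differentiating $N$ times at $t=0$ shows that $F$ is a polynomial in $(\ell,q)$ with $a+2b=N$, whose coefficients are smooth in $\mathbf u$.

A projective map fixing the origin is the composition of a linear map and a map $\mathbf x\mapsto\mathbf x/(1-\alpha(\mathbf x))$. The latter has identity differential at the origin, so for it (2) says that the coefficients of $F$ lie in $\mathcal A$. For linear maps of positive determinant, (2) is equivalent to $\mathrm{SL}_2$-equivariance together with the homogeneity above. Since (2) is a rational identity in the matrix entries, it then holds on all of $\mathrm{GL}_2$.

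These conditions define a finite-dimensional space of polynomials that does not depend on $\mathbf u$. Expanding $F$ in a bihomogeneous basis of this space completes the proof. ∎

### B.2 Proof of Theorem 5

We first construct a basis of the polynomial ring adapted to all the operators in (6).

Regard the factors of a monomial $m$ as separate tokens. For each $k=0,\dots,3$, list the tokens of columns $k$ and $k+1$ by increasing channel. Within a channel, put those of column $k+1$ first. Write an opening bracket for each token of column $k$ and a closing bracket for each token of column $k+1$, and match brackets in the usual way. The unmatched closing brackets all precede the unmatched opening ones.

Each matched pair has the form $X_{ik},X_{j,k+1}$ with $i<j$. So the four matchings partition the tokens into chains. Fix one such partition for every $m$, and let $B_m$ be the product of the minors whose diagonals are these chains. The leading monomial of $B_m$ is $m$, so the $B_m$ form a basis.

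**Lemma 9.** *Suppose that $B_m$ occurs in the expansion of $f$, and let $0\le k\le3$. If $r$ chains of $m$ end at $k$, then $E_{k,k+1}^rf\ne0$. If $r$ chains of $m$ start at $k+1$, then $E_{k+1,k}^rf\ne0$.*

*Proof.* Put $E=E_{k,k+1}$. We may assume that $r$ is maximal among the terms of $f$.

A minor on consecutive columns is killed by $E$ unless it ends at $k$. In that case $E$ replaces its last column by column $k+1$, and $E^2$ kills it. Hence $E^r$ kills every $B_m$ with fewer than $r$ chains ending at $k$.

If there are exactly $r$ such chains, $E^rB_m$ is $r!$ times a product of minors. Its leading monomial $m'$ arises by moving the $r$ unmatched tokens of column $k$ to column $k+1$. Within each channel, the unmatched opening brackets precede the matched opening brackets. So the word of $m'$ is obtained from that of $m$ by reversing those $r$ brackets in place, and the matched pairs do not change.

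We can therefore recover $m$ from $m'$ by reversing the last $r$ unmatched brackets. The polynomials $E^rB_m$ thus have distinct leading monomials and cannot cancel. The second statement is proved in the same way, reading the word from right to left. ∎

**Proof that (i) implies (ii).** Let $f\in\mathcal A$ have leading monomial $m$, with column degrees $\mu=(\mu_0,\dots,\mu_4)$. Let $f_s$ be the component of $f$ with column degrees $\mu+s(1,-1,-1,1,0)$. Its height is that of $m$ plus $4s$, so $f_s=0$ for $s<0$.

The first equation of (6) gives $E_{01}f_{s+1}=-E_{23}f_s$ for all $s$. Since the two operators commute,
$$E_{01}f_0=0,\qquad E_{23}^rf_0=(-1)^rE_{01}^rf_r .$$

Consider the copy of $\mathfrak{sl}_2$ generated by $E_{01}$ and $E_{10}$. The vector $E_{23}^rf_0$ is killed by $E_{01}$ and has weight $d=\mu_1-\mu_0$. It therefore lies in the isotypic component of highest weight $d$, on which $E_{01}^{d+1}=0$. It also lies in the image of $E_{01}^r$, so it vanishes for $r=d+1$.

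The same argument applies to the second equation of (6), with the same component $f_0$. Altogether,
$$E_{01}f_0=E_{43}f_0=0,\qquad E_{23}^{\mu_1-\mu_0+1}f_0=E_{21}^{\mu_3-\mu_4+1}f_0=0 .$$

The basis element $B_m$ occurs in $f_0$. By Lemma 9, no chain of $m$ ends at 0 or starts at 4. So exactly $\mu_1-\mu_0$ chains start at 1 and exactly $\mu_3-\mu_4$ end at 3. By Lemma 9 again, at most $\mu_1-\mu_0$ chains end at 2 and at most $\mu_3-\mu_4$ start at 2. Hence $m$ is admissible.

**Proof that (ii) implies (iii).** Assign to each chain a *charge* in $\mathbb Z^2$. The first entry counts $+1$ for starting at 1 and $-1$ for ending at 2. The second counts $+1$ for ending at 3 and $-1$ for starting at 2. In an admissible factorization, both entries of the total charge are nonnegative.

The permitted chains of charge zero are $[01],[12],[23],[34],[01234]$, which are basic. The others are listed here.

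| Charge | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(-1,0)$ | $(0,-1)$ | $(-1,-1)$ |
|---|---|---|---|---|---|---|
| Chains | $[1],[1234]$ | $[3],[0123]$ | $[123]$ | $[012]$ | $[234]$ | $[2]$ |

We use two moves. First, any chain can be cut into two chains. Second, a chain $[k]$ and a chain through columns $k-1,k,k+1$ can be *regrouped* into a chain ending at $k$ and a chain starting at $k$. To regroup, give the token of column $k$ with the larger channel index to the left part, and the other token to the right part. Regrouping preserves the total charge.

Now proceed in four steps.

1. Regroup each $[2]$ with a chain $[123]$, $[0123]$ or $[1234]$ for as long as possible. If a $[2]$ remains, the only chains with a positive entry are $[1]$ and $[3]$, and both must occur. Remove a factor $[1][2][3]$, which has charge zero. Repeat until no $[2]$ is left.

2. For as long as possible, remove pairs of the types $[012][1]$, $[012][1234]$, $[234][3]$ and $[0123][234]$. All have charge zero. The second and fourth are basic. The first and third regroup to $[01][12]$ and $[23][34]$.

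3. If a $[012]$ remains, then no chain of charge $(1,0)$ remains. So there are at least as many chains $[123]$ as chains $[012]$, and likewise for $[234]$. Distribute the remaining chains $[012]$ and $[234]$ so that each $[123]$ receives at most one of each type. A group $[012][123][234]$ is basic. A group $[012][123]$ is cut to $[01][2][123]$ and regrouped to $[01][12][23]$. Similarly, $[123][234]$ becomes $[12][23][34]$.

4. Each chain left over is basic, or is cut into basic chains by $[123]=[12][3]$, $[0123]=[01][23]$ or $[1234]=[12][34]$.

**Proof that (iii) implies (i).** It suffices to realize each basic monomial.

The variables $X_{i1}$ and $X_{i3}$ lie in $\mathcal A$. For $i<j$, write $M_{kl}=X_{ik}X_{jl}-X_{il}X_{jk}$. Up to sign, the coefficients of $\mathcal C_{ij}$ are
$$M_{01},\qquad M_{12}-M_{03},\qquad M_{23}-M_{14},\qquad M_{34}.$$
Their leading monomials are the four chains of length two on channels $i,j$.

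For arbitrary $i,j,k$, the polynomial
$$X_{i1}X_{j2}X_{k3}-X_{i1}X_{j1}X_{k4}-X_{i0}X_{j3}X_{k3}$$
satisfies (6). Its first term has height 2 and the others have height 6. This realizes $[1][2][3]$.

Finally, interleave the rows of $\Phi_{n,s}$ that come from its two components. The matrix then has rows $p=0,\dots,2s+4$ and column blocks $j=0,\dots,s$. The entry in row $p$, block $j$ and channel $i$ is $X_{i,p-2j}$, understood as zero when $p-2j$ is out of range.

Choose $r_j$ columns from block $j$, with $\sum_jr_j=2s+5$. The resulting minor lies in $\mathcal A$ by Section 2.3. Its Laplace expansion by blocks is a sum over assignments $p\mapsto j(p)$ that give $r_j$ rows to block $j$. A nonzero term has height
$$\sum_p\big(p-2j(p)-2\big)^2=\text{const}-4\sum_pp\,j(p).$$
By the rearrangement inequality, only the nondecreasing assignment minimizes this expression.

For the block sizes $(5)$, $(3,4)$, $(4,3)$ and $(3,3,3)$, that assignment gives a nonzero product of minors. The leading monomials are $[01234]$, $[012][1234]$, $[0123][234]$ and $[012][123][234]$ respectively. The channels in each block can be chosen freely, so all remaining basic monomials are realized. ∎

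### B.3 Proofs of Theorem 3 and Corollary 4

Call a basic monomial *essential* if it is not a product of two or more basic monomials. For each one, choose a bihomogeneous element of $\mathcal A$ with that leading monomial. These elements generate $\mathcal A$. Indeed, by Theorem 5 the leading term of any element of $\mathcal A$ can be cancelled by a multiple of a product of them, and this process terminates.

Let $\mathcal A_+$ be the ideal of elements without constant term, and put $I=\mathcal A_+/\mathcal A_+^2$. Then $\dim I$ is at most the number of essential monomials. We show that this number is at most $\dim\mathcal V$, and that $\mathcal V\to I$ is injective.

**Counting essential monomials.** The basic chains of lengths one, two and five number $2n$, $4\binom n2$ and $\binom n5$. These are the dimensions contributed to $\mathcal V$ by $\ell_1$, $\mathcal C_{12}$ and $\mathcal W$.

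The monomial $X_{i1}X_{j2}X_{k3}$ factors if $i<j$ or $j<k$. So at most $\binom{n+2}3=\dim S_{(3)}$ monomials of this type are essential.

Next consider $[012][1234]$, with channels $i_0<i_1<i_2$ and $j_1<j_2<j_3<j_4$. Suppose that $i_k<j_{k+1}$ for some $k$, and take the least such $k$. Exchanging the tails after column $k$ gives the sequences
$$(i_0,\dots,i_k,j_{k+1},\dots,j_4)\qquad\text{and}\qquad(j_1,\dots,j_k,i_{k+1},\dots,i_2).$$
Both are increasing. For the second, only $k=1$ needs checking, and then $j_1\le i_0<i_2$. So the monomial factors as $[01234][12]$.

An essential monomial of this type therefore has $j_{k+1}\le i_k$ for $k=0,1,2$. This says that the two sequences are the columns of a semistandard tableau of shape $(2,2,2,1)$. The reflection $X_{ik}\mapsto X_{n+1-i,\,4-k}$ preserves basic monomials and gives the same bound for $[0123][234]$. The two types together contribute at most $2\dim S_{(2,2,2,1)}$.

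For $[012][123][234]$, the same exchange on the first two chains produces $[12]\cdot[0123][234]$. On the last two chains it produces $[23]\cdot[012][1234]$. If neither exchange is available, the three channel sequences, taken in reverse order, are the columns of a semistandard tableau of shape $(3,3,3)$. This type contributes at most $\dim S_{(3,3,3)}$.

Adding these bounds gives $\dim I\le\dim\mathcal V$.

**Injectivity.** The summands of $\mathcal V$ are irreducible under $\mathrm{SL}_2\times\mathrm{GL}_n$ and have distinct bidegrees. So it suffices to show that no covariant in Table 1 has all its coefficients in $\mathcal A_+^2$. Setting the later channels to zero, we may assume that $n$ is the number of channels it needs.

Every basic monomial has $a\ge1$, which settles $\ell_1$ and $\mathcal C_{12}$. For $n=1$, the generators have bidegrees $(1,0)$ and $(2,1)$, which settles $\mathcal T$.

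Each of $\mathcal R,\mathcal L,\mathcal W$ has $b>a$, and any product of generators with $b>a$ contains a factor with $b>a$. For $n=3,4,5$, such a factor has $a\ge4,3,2$ respectively. A second factor would make $a$ exceed its value for $\mathcal R,\mathcal L,\mathcal W$ respectively.

Thus $\mathcal V\to I$ is an isomorphism, which proves Theorem 3.

For Corollary 4, the surjection $\operatorname{Sym}(\mathcal V)\to\mathcal A$ splits $\mathrm{SL}_2$-equivariantly in each bidegree. So each $F_s$ in Proposition 2 is a classical joint covariant of the polarized forms of Table 1. By the first fund theorem for $\mathrm{SL}_2$, it is a sum of contractions with the area form. ∎

### B.4 Proof of Theorem 8

Let $n=3$, and let $\mathcal S'$ be the $\mathrm{GL}_3$-stable subalgebra generated by Table 2. By Corollary 7, we must show that $\mathcal S'$ contains the ten families obtained by contracting the covariants of Theorem 6 with the $\ell_i$.

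**The families of rank zero.** The families $(11;0)$ and $(4;0)$ are $\mathcal K$ and $\mathcal D$.

For $(33;0)$, we may take the resultant of two cubics as the generator. Indeed, the resultant has this shape and is irreducible, while the decomposable invariants of this shape are multiples of the cube of the third transvectant. The resultant of $\mathcal C_{12}$ and $\mathcal C_{13}$ vanishes when $\ell_1$ and $q_1$ have a common root. It is therefore divisible by the irreducible polynomial $\mathcal T[u^{[1]}]$. The quotient lies in $\mathcal A_{4,5}$, which is spanned by $\mathcal R$ by Theorem 3. So this family lies in $\mathcal S'$.

**Highest weight vectors.** Put $J=\mathcal J_{12}$, $C=\mathcal C_{12}$ and $v_i=(-u_y^{[i]},u_x^{[i]})$. We claim that every highest weight vector in $\mathcal S$ of shape $\lambda$ and bidegree $(a,b)$ has the form
$$J^e\,\Psi(v_1),\qquad e\in\mathbb Z, \tag{7}$$
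where $\Psi$ is a joint covariant of $C$ and $Q$, of degrees $(b-\lambda_3,\lambda_3)$ and rank $\lambda_1-\lambda_2$.

To see this, work where $J\ne0$. Subtracting multiples of the first two channels from the third replaces $(\ell_3,q_3)$ by $(0,Q/J)$. The linear map $(q_1,q_2)\mapsto C$ is onto $\mathcal P_3$, and its kernel consists of the pairs $(\alpha\ell_1,\alpha\ell_2)$. So the vector is a polynomial in $\ell_1,\ell_2,J^{-1},C,Q$. Invariance under adding channel 1 to channel 2 makes it depend on $\ell_2$ only through $J$. Invariance under $\mathrm{SL}_2$ and comparison of degrees now give (7).

On $\mathcal S$ the degree $a$ is even, and we call $a/2$ the *level*. Given $\Psi$, the level determines $e$. We say that $\Psi$ is *reached* at a level if the corresponding expression (7) lies in $\mathcal S'$. It is then reached at all higher levels.

If $\Psi$ and $\Psi'$ are reached at levels $r$ and $r'$, every transvectant $(\Psi,\Psi')_s$ is reached at level $r+r'$. Indeed, mixing the first two channels shows that $J^e\Psi(c_1v_1+c_2v_2)$ has coefficients in $\mathcal S'$. We then take the transvectant in $(c_1,c_2)$ and use $\det(v_1,v_2)=J$.

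Write
$$H=(C,C)_2,\quad P=(C,Q)_2,\quad \Delta=(Q,Q)_2,\quad G=(H,Q)_2,\quad D=\operatorname{disc}C,$$
and put $\mathbf n=\mathbf u_x\times\mathbf u_y$. The following covariants are reached.

- $C$ is reached at level 1, because $C(v_1)=-J\,\mathcal T(\mathbf e_1)/2$.
- $P$ is reached at level 1 by $\mathcal K(\mathbf e_1)$, and $\Delta$ at level 2 by $\mathcal K(\mathbf n)$. In both cases the degrees and rank in (7) determine $\Psi$ up to a constant. The constants are nonzero, because $\ell=(\xi,\eta,0)$ and $q_3=\xi\eta$ give $\mathcal K(\mathbf n)=\pm(\xi\eta^2,\xi^2\eta)_3\ne0$.
- $Q$ is reached at level 2, because the derivative of $\mathcal T(\mathbf c)$ at $\mathbf e_1$ in the direction $\mathbf n$ is $2Q(v_1)$.
- $G=\mathcal G(\mathbf e_3)$ and $D=\mathcal D(\mathbf e_3)$ are reached at level 2.
- For $\mathcal F=\mathcal G$ and $\mathcal F=\mathcal D$, the sum $\sum_i\partial_i\mathcal T(\mathbf e_1)\,\partial_i\mathcal F(\mathbf e_3)$ is a highest weight vector, of shape $532$ and $641$ respectively. The corresponding covariants $\Psi_G$ and $\Psi_D$ are reached at level 3.

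**The other seven families.** The family $(\pi;k)$ has $b=|\pi|$ and level $(|\pi|+k)/2$. As a $\mathrm{GL}_3$-module, it is a quotient of
$$S_{(\pi_1+\pi_2,\ \pi_1,\ \pi_2)}\otimes S_{(k)} .$$
Table 3 lists the shapes given by Pieri's rule. After each shape it gives, in parentheses, the dimension of the space of covariants $\Psi$ allowed in (7).

These dimensions follow from the Clebsch–Gordan rule. The covariants of a cubic in degrees 1, 2, 3, 4 have ranks $\{3\}$, $\{6,2\}$, $\{9,5,3\}$, $\{12,8,6,4,0\}$. Those of a quadratic in degrees 1, 2, 3 have ranks $\{2\}$, $\{4,0\}$, $\{6,2\}$. Each rank occurs once.

Table 3: Covariants reached at the required level.

| Family | Level | Shape (dimension): covariants reached |
|---|---|---|
| $(1;3)$ | 2 | 410 (1): $C$; 311 (1): $Q$ |
| $(11;4)$ | 3 | 611 (1): $CQ$; 521 (1): $(C,Q)_1$ |
| $(2;2)$ | 2 | 420 (1): $H$; 321 (1): $P$; 222 (1): $\Delta$ |
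| $(3;3)$ | 3 | 630 (1): $(C,H)_1$; 531 (1): $(C,P)_1$; 432 (1): $(Q,P)_1$; 333 (0): none |
| $(21;1)$ | 2 | 421 (1): $(C,P)_1$; 331 (1): $G$; 322† (1): none |
| $(31;2)$ | 3 | 631 (2): $CG,\ HP$; 541 (1): $(H,P)_1$; 532† (3): $P^2,\ \Psi_G$; 442 (0): none; 433 (1): $\Delta P$ |
| $(41;1)$ | 3 | 641† (2): $\Psi_D$; 551 (0): none; 542 (2): $GP,\ (C,P^2)_2$ |

We check that the covariants listed for each shape are linearly independent. The first transvectants are nonzero, because the Jacobian of two nonzero binary forms of positive degree vanishes only if both are, up to constants, powers of a common form.

Next take $C=\xi^3+\eta^3$ and $Q=\xi\eta$, with $\ell_3=0$, $J=1$ and $\ell_1$ general. Then $P=0$, while $G$ and $D$ are nonzero. Moreover,
$$\mathcal C_{\mathbf z}=z_3C+(z_1\ell_2-z_2\ell_1)Q .$$
For a linear form $\zeta$, the derivative of $G$ or $D$ along $C+t\zeta Q$ is linear in $\zeta$. It is invariant under $(\xi,\eta)\mapsto(\omega\xi,\omega^{-1}\eta)$, where $\omega$ is a primitive cube root of unity, so it is zero. Only the term $i=3$ therefore survives in $\Psi_G$ and $\Psi_D$, and both are nonzero multiples of $Q$. This settles the shapes 631, 532 and 641.

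For 542, take $C=\xi^2\eta+\eta^3$ and $Q=\xi\eta$. Then $P$ is a nonzero multiple of $\xi$, and $(C,P^2)_2$ is a nonzero multiple of $\eta$.

The listed covariants thus span the whole space for each unmarked shape, and a hyperplane for each shape marked †. In the three marked cases, it remains to exhibit one $\Psi$ for which (7) is not a polynomial. We use
$$\frac{(Q,P)_1(v_1)}J,\qquad \frac{Q(v_1)\,G}J,\qquad \frac{Q(v_1)\,D}J .$$
At the jet $\ell=(\xi,0,\eta)$, $q=(0,\xi^2+\eta^2,0)$, we have $J=0$ and
$$(Q,P)_1(v_1)=-32,\qquad Q(v_1)=-1,\qquad G=-64,\qquad D=-4 .$$
So none of the three is a polynomial. Every highest weight vector of the seven families therefore lies in $\mathcal S'$, and $\mathcal S'=\mathcal S$.

**Minimality.** The six modules of Table 2 are irreducible and have distinct bidegrees. Products of generators have $a\ge4$, and those with $a=4$ are products of two coefficients of $\mathcal J,\mathcal T,\mathcal K$.

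In bidegree $(4,3)$, the products $\mathcal T\mathcal K$ contain only the shapes 511 and 421. In bidegree $(4,4)$, the products $\mathcal K^2$ contain only the shape 422. In bidegree $(4,5)$ there are no products. None of the six modules is therefore decomposable, and the minimal number of generators is $3+10+3+6+15+1=38$. ∎
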